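\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amsfonts,amssymb,enumitem,microtype}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\fam}{\mathbb{L}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\erisk}{\hat{\mathcal{E}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A characterisation of dimension-free generalisation\\ in multi-output prediction}
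\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which loss functions allow a vector-valued function to be learned at a rate that does not depend on the number of outputs. Function classes are measured by the Rademacher complexity of their coordinates, and the only assumption on the losses is boundedness. We show that dimension-free uniform bounds exist if and only if the losses can be uniformly approximated by functions that are smooth in the supremum norm, and if and only if an elementary quantity, their sensitivity, vanishes. Otherwise no proper algorithm has a dimension-free guarantee. We then find the rates that smoothness provides. For general smooth losses the dimension-free minimax rate is exactly of order $1/\log n$. For convex smooth losses the optimistic bound of Srebro, Sridharan and Tewari holds in every dimension, up to powers of $\log n$. The proofs rest on a non-linear form of the Kalton--Roberts control measure theorem. We apply the results to gradient boosting.
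\end{abstract}

\section{Introduction}

In multi-class classification, multi-label classification and multi-target regression, a predictor returns a vector of $q$ scores. The number $q$ can be far larger than the sample size $n$. When there is a score for every candidate sentence, even $\log q$ grows linearly with the sentence length. When the output is a discretised function, $q$ is an artefact of the grid. It is therefore natural to ask when $q$ has to appear in a learning guarantee at all.

For $q=1$, Talagrand's contraction inequality reduces the analysis of any Lipschitz loss to the Rademacher complexity of the function class. Maurer \cite{maurer} extended it to vector-valued functions. For losses that are Lipschitz in the supremum norm, sharper inequalities were obtained by Lei et al.\ \cite{lei} and by Foster and Rakhlin \cite{foster}. Reeve and Kab\'an \cite{reeve} proposed the self-bounding Lipschitz condition as a multi-output substitute for the smoothness condition of \cite{srebro}, and derived optimistic bounds from it. Their bounds depend on a class $\F$ through the scalar class $\Pi\circ\F$ of maps $(x,j)\mapsto f(x)_j$, and contain a further power of $\log q$.

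Our aim is to decide, loss by loss, whether the complexity of $\Pi\circ\F$ is enough on its own. It is enough for losses that average over coordinates, since averaging preserves learnability \cite{benyaacov,anderson}. It is not enough for losses that take a maximum. For fixed $q$, Raman et al.\ \cite{raman} characterised the learnable \emph{classes} under standard losses. To our knowledge the corresponding question for \emph{losses}, as $q$ grows, has not been answered. We find that, up to uniform approximation, smoothness is the only way to escape the output dimension. Our contributions are as follows.
\begin{itemize}[itemsep=0.3em,topsep=3pt]
\item We prove a contraction inequality for arbitrary bounded losses in which $q$ does not appear (Proposition~\ref{prop:contraction}). The loss enters through a quantity that we call its sensitivity.
\item We show that dimension-free proper learnability, dimension-free contraction, vanishing sensitivity and approximability by smooth losses are all equivalent (Theorem~\ref{thm:main}).
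\item For convex smooth losses we give an optimistic bound, uniform over any function class, with no dependence on $q$ (Theorem~\ref{thm:convex}). It applies in particular to tree ensembles (Theorem~\ref{thm:trees}).
\item For smooth losses that need not be convex we determine the dimension-free minimax rate up to a constant factor. It is $1/\log n$, even for realizable problems (Theorem~\ref{thm:minimax}).
\end{itemize}

\subsection{Problem setting}
Let $P$ be an unknown distribution on $\X\times\Y$, and let $\loss:\mathcal V\times\Y\to[0,\infty)$ be a loss function, where $\mathcal V$ is $[-1,1]^q$ or $\R^q$. A predictor $f:\X\to\mathcal V$ has risk $\risk(f):=\E\,\loss(f(X),Y)$. Its empirical risk on an i.i.d.\ sample $\mathcal D=\{(X_i,Y_i)\}_{i\in[n]}$ is $\erisk(f):=n^{-1}\sum_i\loss(f(X_i),Y_i)$. An algorithm for a class $\F$ is \emph{proper} if it always outputs a member of $\F$. We write $\loss\circ\F$ for the class of maps $(x,y)\mapsto\loss(f(x),y)$ with $f\in\F$. We make the usual measurability assumptions, which hold for countable classes. The letters $C$ and $c$ denote positive numerical constants that may change between occurrences. They never depend on $q$.

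\section{The sensitivity of a loss function}

We work with two regularity notions. The first is standard.

\begin{defn}[Smoothness]
A differentiable function $\varphi:\R^q\to\R$ is \emph{$H$-smooth} if $\|\nabla\varphi(u)-\nabla\varphi(v)\|_1\le H\|u-v\|_\infty$ for all $u,v$. A loss is $H$-smooth, or convex, if $\loss(\cdot,y)$ is so for every $y$.
\end{defn}

Write $R_\varphi(u,h):=\varphi(u+h)-\varphi(u)-\ip{\nabla\varphi(u)}{h}$. An $H$-smooth function satisfies
\begin{equation}\label{eq:smooth}
|R_\varphi(u,h)|\le \tfrac H2\|h\|_\infty^2,\qquad\text{and}\qquad \|\nabla\varphi(u)\|_1\le\sqrt{2H\varphi(u)}\quad\text{if }\varphi\ge0 .
\end{equation}
Reeve and Kab\'an call a loss $(\lambda,\theta)$-self-bounding Lipschitz if each $\varphi=\loss(\cdot,y)$ obeys $|\varphi(u)-\varphi(v)|\le\lambda\max\{\varphi(u),\varphi(v)\}^\theta\|u-v\|_\infty$. By \eqref{eq:smooth}, $H$-smooth losses have this property with $(\lambda,\theta)=(\sqrt{2H},1/2)$. Our second notion involves no derivatives.

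\begin{defn}[Sensitivity]
For a semi-metric $\rho$ on $[-1,1]^q$ and $m\in\N$, let
\[
s_m(\rho):=\sup\Big\{\frac1m\sum_{k=1}^m\rho(u^k,u)\;:\;u,u^1,\dots,u^m\in[-1,1]^q,\ \ \max_{j\in[q]}\sum_{k=1}^m|u^k_j-u_j|\le2\Big\}.
\]
For a function $\varphi$ we define $s_m(\varphi)$ by taking $\rho(u,v)=|\varphi(u)-\varphi(v)|$. For a loss we set $s_m(\loss):=\sup_y s_m(\loss(\cdot,y))$, and for a family of losses $s_m(\fam):=\sup_{\loss\in\fam}s_m(\loss)$.
\end{defn}

The members of a family may have different output dimensions and label spaces. Typically there is one for each $q$. Dropping the smallest term shows that $s_m$ is non-increasing in $m$. We shall use two special cases of the definition repeatedly.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item If $u^1,\dots,u^m$ differ from $u$ on pairwise disjoint sets of coordinates, then $\frac1m\sum_k\rho(u^k,u)\le s_m(\rho)$.
\item If $\|v-u\|_\infty\le2/m$, then $\rho(v,u)\le s_m(\rho)$.
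\end{enumerate}
The first is a real-valued form of Nisan's block sensitivity \cite{nisan}, and the second is a modulus of continuity.

\subsection{Verifying that the sensitivity vanishes}

The next two lemmas connect the definitions. Their proofs are in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:stair}
If $\varphi$ is $H$-smooth and $\|\nabla\varphi\|_1\le\lambda$ on $[-1,1]^q$, then $s_m(\varphi)\le 2\lambda/m+CH/\log m$ for all $m\ge2$.
\end{lemma}

\begin{lemma}\label{lem:approx}
For every $\varphi:[-1,1]^q\to[0,1]$ and $m\ge2$ there is a $12m^8$-smooth function $g:\R^q\to[0,1]$ with $|g-\varphi|\le4s_m(\varphi)$ on $[-1,1]^q$.
\end{lemma}

Composing $\varphi$ with a $1$-Lipschitz function, such as clipping, does not increase its sensitivity.

\subsection{Examples}\label{sec:examples}

\begin{example}[Multi-class losses]
The multinomial logistic loss $\log\sum_j\exp(u_j-u_y)$ has gradient of norm at most $2$. Its Hessian is the covariance form of the softmax distribution, so it is convex and $1$-smooth. Hence $s_m\le C/\log m$ for all $q$.

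In contrast, let $\loss$ be any loss that equals $1$ when the margin $u_y-\max_{j\ne y}u_j$ is at most $0$, and equals $0$ when the margin is at least $1$. This includes the ramp loss and the smooth margin loss of \cite{reeve} with margin parameter at most $1$. Taking $u=e_y$ and $u^k=e_y+e_k$ for $k\neq y$ gives $s_{q-1}(\loss)\ge1$.
\end{example}

\begin{example}[Multi-label losses]
With at most $k$ active labels, the pick-all-labels loss is a sum of at most $k$ multinomial logistic losses. It is convex and $k$-smooth, and $s_m\le Ck/\log m$.
\end{example}

\begin{example}[Losses for multi-target regression]\label{ex:sup}
If $\loss$ is $1$-Lipschitz for the norm $(q^{-1}\sum_j|u_j|^p)^{1/p}$, with $1\le p<\infty$, then Jensen's inequality gives $s_m\le2m^{-1/p}$. The loss $\|u-y\|_\infty^2/4$ is convex and $(1,1/2)$-self-bounding Lipschitz, yet $u=y=0$ and $u^k=e_k$ give $s_q\ge1/4$.
\end{example}

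Thus the self-bounding Lipschitz condition holds both for families whose sensitivity vanishes and for families whose sensitivity does not.

\section{Main results}

We first fix the measure of complexity and the meaning of dimension-free learning.

\begin{defn}[Rademacher complexity]
For a class $\G$ of real functions and points $z=(z_1,\dots,z_n)$, let $\hat\Rad_z(\G):=\E\sup_{g\in\G}n^{-1}\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. Let $\Rad_n(\G):=\sup_z\hat\Rad_z(\G)$. As in \cite{reeve}, a class $\F$ of $\R^q$-valued functions is measured through $\Pi\circ\F:=\{(x,j)\mapsto f(x)_j:f\in\F\}$.
\end{defn}

\begin{defn}[Dimension-free minimax risk]
For a family of losses $\fam$, let
\[
\MM_n(\fam):=\sup_{\loss,\F}\ \inf_{\hat f}\ \sup_P\Big\{\E\,\risk(\hat f_{\mathcal D})-\inf_{f\in\F}\risk(f)\Big\}.
\]
Here $\loss$ ranges over $\fam$, the class $\F$ consists of $[-1,1]^q$-valued functions on any domain and satisfies $\Rad_k(\Pi\circ\F)\le2/\sqrt k$ for all $k$, and $\hat f$ ranges over proper algorithms, which may be randomised.
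\end{defn}

Requiring $\MM_n(\fam)\to0$ asks very little: only the simplest classes are considered, and any rate is accepted. Our main theorem shows that this already forces approximate smoothness, and with it a uniform bound for every class.

\begin{theorem}\label{thm:main}
Let $\fam$ be any family of losses $\loss:[-1,1]^q\times\Y\to[0,1]$, where $q$ and $\Y$ may depend on $\loss$. The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \emph{Learnability:} $\MM_n(\fam)\to0$ as $n\to\infty$.
\item \emph{Vanishing sensitivity:} $s_m(\fam)\to0$ as $m\to\infty$.
\item \emph{Approximate smoothness:} for each $\epsilon>0$ there is $H<\infty$ such that, for all $\loss\in\fam$ and all $y$, the function $\loss(\cdot,y)$ is uniformly within $\epsilon$ on $[-1,1]^q$ of an $H$-smooth function $\R^q\to[0,1]$.
\item \emph{Contraction:} there is a non-decreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
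\[
\Rad_n(\loss\circ\F)\le\omega\big(\Rad_n(\Pi\circ\F)\big)
\]
for all $n$, all $\loss\in\fam$ and all classes $\F$ of $[-1,1]^q$-valued functions.
\end{enumerate}
\end{theorem}

The proof, completed in Appendix~\ref{app:main}, is quantitative. One may take $\omega(t)=\inf_{m\ge2}\{5s_m(\fam)+Cm^6t\}$ in (iv), and $\MM_n(\fam)\ge\frac14\lim_ms_m(\fam)$ for every $n$. When the loss is also convex, the same tools give optimistic rates.

\begin{theorem}\label{thm:convex}
Let $\loss:\R^q\times\Y\to[0,\infty)$ be convex and $H$-smooth, and let $\F$ be any class of $\R^q$-valued functions. Take $b>0$, $n\ge3$ and $\delta\in(0,1)$, measure risks with the loss $\min\{\loss,b\}$, and put
\[
\Gamma:=H\log^6(n)\,\Rad_n(\Pi\circ\F)^2+\frac bn\big(\log(2/\delta)+\log\log n\big).
\]
With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}\label{eq:opt}
\risk(f)\le\erisk(f)+C\Big(\sqrt{\erisk(f)\,\Gamma}+\Gamma\Big).
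\end{equation}
If $\hat f$ and $f^*$ minimise $\erisk$ and $\risk$ over $\F$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
\risk(\hat f)\le\risk(f^*)+C\Big(\sqrt{\risk(f^*)\,\Gamma}+\Gamma\Big).
\end{equation}
\end{theorem}

The class need not be convex, and the clipping has no effect if $\loss\le b$ on $\F$. The proof is in Appendix~\ref{app:convex}.

\subsection{Comparison with state of the art}

For an $H$-smooth loss and scores in $[-\beta,\beta]$, the main theorem of \cite{reeve} gives \eqref{eq:opt} with the first term of $\Gamma$ replaced by
\[
H\Big(q\log^3(e\beta nq)\,\Rad_{nq}(\Pi\circ\F)^2+\frac1n\Big).
\]
Repeating each point $q$ times and applying Khintchine's inequality shows that $\Rad_n^2\le2q\,\Rad_{nq}^2$. So Theorem~\ref{thm:convex} uses a complexity that is no larger, up to a constant, and it replaces $\log^3(e\beta nq)$ by $\log^6n$. For moderate $q$ the earlier bound has the smaller logarithmic factor. However, when $\Rad_k(\Pi\circ\F)$ is of order $k^{-1/2}$, it becomes vacuous once $\log q$ is of order $n^{1/3}$, while Theorem~\ref{thm:convex} is unaffected. The bounds of \cite{lei,foster} also diverge with $q$. Maurer's inequality \cite{maurer} can avoid $q$ for losses that are Lipschitz in a fixed weighted Euclidean norm, but for the multinomial logistic loss that Lipschitz constant grows exponentially with $\beta$.

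Theorem~\ref{thm:main} shows that the divergence in \cite{lei,foster,reeve} is forced by their hypotheses. By Example~\ref{ex:sup}, it cannot be removed even for convex losses that are self-bounding Lipschitz with $\theta=1/2$.

\subsection{A dimension-free contraction inequality}

The main step towards Theorem~\ref{thm:main} is the following.

\begin{prop}\label{prop:contraction}
For every loss $\loss:[-1,1]^q\times\Y\to[0,1]$, every class $\F$ of $[-1,1]^q$-valued functions, and all $n\ge1$ and $m\ge2$,
\[
\Rad_n(\loss\circ\F)\le5s_m(\loss)+Cm^6\,\Rad_n(\Pi\circ\F).
\]
\end{prop}

Property (S1) concerns disjoint sets of coordinates, whereas the sets on which hypotheses disagree overlap in arbitrary ways. The next lemma bridges this gap at no cost in $q$. Kalton and Roberts \cite{kalton} proved a result of this kind for subadditive set functions, and we borrow their use of expanders and Hall's theorem. Here subadditivity is unavailable, because the effect of changing a set of coordinates depends on the starting point. We replace it by applying (S1) at several starting points. For bounded polynomials of low degree, such measures were obtained by Lovett and Zhang \cite{lovett}.

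\begin{lemma}[Control measures]\label{lem:control}
Let $\rho$ be a semi-metric on $[-1,1]^q$. Take $u\in[-1,1]^q$ and $m\ge2$, and put $\eta_m:=1/(12m^6)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $u^1,\dots,u^M\in[-1,1]^q$ and each set $S_j:=\{i:u^i_j\ne u_j\}$ has at most $\eta_mM$ elements, then $\frac1M\sum_i\rho(u^i,u)\le3s_m(\rho)$.
\item There is a probability measure $\mu_u$ on $[q]$ such that $\rho(v,u)\le3s_m(\rho)$ whenever $\mu_u\{j:v_j\ne u_j\}\le\eta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s_m=s_m(\rho)$ and $D=m^2-m+1$.

\emph{Step 1: overlaps of size two.} Suppose that $v^1,\dots,v^D$ differ from $v$ on sets $B_1,\dots,B_D$, and that no coordinate lies in three of these sets. We claim that
\begin{equation}\label{eq:two}
\frac1D\sum_{a=1}^D\rho(v^a,v)\le2s_m .
\end{equation}
Draw a uniform $m$-element set $I\subseteq[D]$ and a uniform $a\in I$. Obtain $v^{a,I}$ from $v^a$ by resetting the coordinates in $\bigcup_{b\in I\setminus\{a\}}B_b$ to their values in $v$. For fixed $I$, the $m$ points $v^{a,I}$ differ from $v$ on disjoint sets. So $\E\rho(v^{a,I},v)\le s_m$ by (S1).

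For fixed $a$, the set $I\setminus\{a\}$ is distributed as a uniform part of a uniform partition of $[D]\setminus\{a\}$ into $m$ parts of size $m-1$. The sets $B_a\cap B_b$ with $b\ne a$ are disjoint. Hence, for a fixed partition, the $m$ resulting points differ from $v^a$ on disjoint sets, and $\E\rho(v^{a,I},v^a)\le s_m$. The triangle inequality gives \eqref{eq:two}.

\emph{Step 2: an expander.} By repeating the list we may assume that $m$ divides $M$. We claim that there are $D$ partitions of $[M]$ into groups of size $m$ such that every $S\subseteq[M]$ with $|S|\le\eta_mM$ meets at least $(D-2)|S|$ groups. Groups from different partitions are counted separately.

Choose the partitions independently and uniformly. Fix $S$ of size $t\le\eta_mM$, and reveal the $Dt$ positions of its elements one at a time. Given the past, an element lands in a group already meeting $S$ with probability at most $t(m-1)/(M-t)\le tm/M$. If $S$ violates the claim, this happens at least $2t$ times. So the claim fails with probability at most
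\[
\sum_{1\le t\le\eta_mM}\binom Mt\binom{Dt}{2t}\Big(\frac{tm}M\Big)^{2t}\le\sum_{1\le t\le\eta_mM}\Big(\frac{e^3D^2m^2t}{4M}\Big)^t\le\sum_{t\ge1}\Big(\frac{e^3}{48}\Big)^t<1 .
\]

\emph{Step 3: proof of (a).} Fix a coordinate $j$. By Step 2 and Hall's theorem, we can give each $i\in S_j$ exactly $D-2$ of the $D$ groups containing it, with no group given twice. For $i\in[M]$ and $a\in[D]$, set $u^{i,a}_j:=u^i_j$ if $i\in S_j$ and $i$ was given its group in partition $a$. Otherwise set $u^{i,a}_j:=u_j$. Doing this for every $j$ defines points $u^{i,a}$.

As $i$ runs over a group of partition $a$, the $m$ points $u^{i,a}$ differ from $u$ on disjoint sets. So the average of $\rho(u^{i,a},u)$ over all $(i,a)$ is at most $s_m$. For fixed $i$ and $j$, we have $u^{i,a}_j\ne u^i_j$ for at most two values of $a$. By \eqref{eq:two}, the average of $\rho(u^{i,a},u^i)$ is at most $2s_m$. This proves (a).

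\emph{Step 4: proof of (b).} Let $\mathcal B$ be the collection of sets $\{j:v_j\ne u_j\}$ with $\rho(v,u)>3s_m$. If (b) fails, every probability measure on $[q]$ gives mass at most $\eta_m$ to some member of $\mathcal B$. The minimax theorem then gives a distribution on $\mathcal B$ that covers each coordinate with probability at most $\eta_m$. Its weights may be taken rational, since the payoff matrix has entries in $\{0,1\}$. Clearing denominators produces a list that contradicts (a).
\end{proof}

To use these measures we need covering numbers. A class $\G$ \emph{$\gamma$-shatters} $z_1,\dots,z_d$ if there are levels $r_i$ such that, for each $\sigma\in\{-1,1\}^d$, some $g\in\G$ has $\sigma_i(g(z_i)-r_i)\ge\gamma$ for all $i$. The largest such $d$ is $\fat_\gamma(\G)$.

\begin{theorem}[\cite{mendelson}, Theorem 1]\label{thm:mv}
Let $\G$ be a class of $[-1,1]$-valued functions, $\mu$ a probability measure and $\xi\in(0,1)$. Then $\G$ can be partitioned into at most $(2/\xi)^{C\,\fat_{c\xi}(\G)}$ sets of $L_2(\mu)$-diameter at most $\xi$.
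\end{theorem}

We also use the following fact from \cite{srebro}. A proof with these constants is included in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:fat}
If $\gamma>3\Rad_n(\G)$, then $\fat_\gamma(\G)\le8n\Rad_n(\G)^2/\gamma^2$.
\end{lemma}

The measure in Lemma~\ref{lem:control} changes from point to point, so a single application of Theorem~\ref{thm:mv} is not enough. We refine the partition repeatedly and show that $m$ rounds suffice. This resembles the construction of decision trees from certificates in \cite{beals}.

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Write $\rad=\Rad_n(\Pi\circ\F)$ and $s_m=s_m(\loss)$. Fix $z=((x_i,y_i))_{i\in[n]}$, let $J=[n]\times[q]$, and let $V\subseteq[-1,1]^J$ be the set of vectors $(f(x_i))_{i\in[n]}$ with $f\in\F$. Writing $u_i\in[-1,1]^q$ for the $i$-th block of $u$, define
\[
\rho(u,v):=\frac1n\sum_{i=1}^n|\loss(u_i,y_i)-\loss(v_i,y_i)| .
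\]
Then $s_m(\rho)\le s_m$. Let $\mu_v$ be the measures on $J$ given by Lemma~\ref{lem:control}(b).

Put $\xi^2=1/(3m^9)$. We may assume that $c\xi>3\rad$, with $c$ as in Theorem~\ref{thm:mv}, since otherwise the claimed bound exceeds $1$. By Theorem~\ref{thm:mv} and Lemma~\ref{lem:fat}, for any $\mu$, any subset of $V$ has a partition into at most $N$ sets of $L_2(\mu)$-diameter at most $\xi$, where $N$ is an integer with
\[
\log N\le Cn\rad^2m^9\log m .
\]
For each non-empty $W\subseteq V$ fix a \emph{centre} $v\in W$, and fix such a partition of $W$ for the measure $\mu_v$. Starting from $V$, this defines a tree of cells. Let $T$ be the set of centres in its first $m$ levels. Then $|T|\le N^m$.

We claim that every $u\in V$ is within $\rho$-distance $5s_m$ of $T$. Let $V=V_1\supseteq\dots\supseteq V_m$ be the cells containing $u$, with centres $v^1,\dots,v^m$. Define
\[
A_t:=\{j\in J:|v^t_j-u_j|>2/m\},\qquad E_t:=\bigcup_{t<r\le m}A_r .
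\]
If $r>t$, then $v^r$ and $u$ both lie in $V_{t+1}$, so $\mu_{v^t}(A_r)\le m^2\xi^2/4$ by Chebyshev's inequality. Hence $\mu_{v^t}(E_t)\le m^3\xi^2/4=\eta_m$.

Obtain $w^t$ from $v^t$ by resetting the coordinates in $E_t$ to their values in $u$. The choice of $\mu_{v^t}$ gives $\rho(v^t,w^t)\le3s_m$. Obtain $\bar w^t$ from $w^t$ by also resetting the coordinates outside $A_t$. Then $\rho(w^t,\bar w^t)\le s_m$ by (S2). Finally, $\bar w^t$ differs from $u$ only on $A_t\setminus E_t$, and these $m$ sets are disjoint. By (S1), some $t$ has $\rho(\bar w^t,u)\le s_m$. This proves the claim.

By the claim and Massart's finite class lemma,
\[
\hat\Rad_z(\loss\circ\F)\le5s_m+\sqrt{2m\log(N)/n}\le5s_m+Cm^6\rad .\qedhere
\]
\end{proof}

\section{Minimax optimality}

When $\Rad_n(\Pi\circ\F)\le\sqrt{\kappa/n}$ and $\risk(f^*)=0$, Theorem~\ref{thm:convex} gives the rate $\kappa/n$ up to logarithmic factors. This is already optimal for $q=1$ and the square loss \cite{srebro,reeve}. Without convexity, Lemma~\ref{lem:stair} and Proposition~\ref{prop:contraction} give only a logarithmic rate. Since the scalar theorem of \cite{srebro} does not need convexity, one might suspect that this rate is an artefact of the proof. In fact it is exact.

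\begin{defn}[Minimax risk for smooth losses]
Let $\MM(n,\kappa)$ be the supremum of
\[
\inf_{\hat f}\ \sup_P\Big\{\E\,\risk(\hat f_{\mathcal D})-\inf_{f\in\F}\risk(f)\Big\}
\]
over all $q$, all $1$-smooth losses $\loss:\R^q\times\Y\to[0,1]$, and all classes $\F$ of $[-1,1]^q$-valued functions with $\Rad_k(\Pi\circ\F)\le\sqrt{\kappa/k}$ for every $k$. The infimum is over all algorithms, proper or not.
\end{defn}

\begin{theorem}\label{thm:minimax}
For all $n\in\N$ and $\kappa\in[1,n]$,
\[
\frac{c}{\log(2n/\kappa)}\le\MM(n,\kappa)\le\frac{C}{\log(2n/\kappa)} .
\]
The upper bound is attained by empirical risk minimisation. The lower bound holds even when some $f\in\F$ has zero risk.
\end{theorem}

The lower bound uses a loss that performs $T$ steps of binary search among the coordinates, at a cost of only $O(\log T)$ in smoothness. The details are in Appendix~\ref{app:minimax}.

\section{An application to ensembles}

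Let $\X=\R^d$. Let $\mathcal H_p$ be the class of decision trees with $p$ leaves, in which each internal node thresholds one feature and each leaf holds a vector in $\R^q$ of Euclidean norm at most $1$. Gradient boosting adds a weighted sum of such trees to an initial predictor $f_0$, which we take to be fixed before the sample is drawn.

\begin{theorem}\label{thm:trees}
Let $\loss$, $H$, $b$, $n$ and $\delta$ be as in Theorem~\ref{thm:convex}, and let $\zeta>0$. With probability at least $1-\delta$, every ensemble $f=f_0+\sum_t\alpha_th_t$ with $h_t\in\mathcal H_p$ and $\sum_t|\alpha_t|\le\zeta$ satisfies \eqref{eq:opt} with
\[
\Gamma=\frac{H\zeta^2p\log^6(n)\log(2nd)+b\big(\log(2/\delta)+\log\log n\big)}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:trees}. Unlike the corresponding result of \cite{reeve}, the bound does not involve $q$, and it constrains the leaves in $\ell_2$ rather than $\ell_1$. For the multinomial logistic loss we have $H=1$. The empirical risk attainable with a given budget $\zeta$ may still depend on $q$, but the statistical cost of using that budget does not.

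\section{Conclusions}

The complexity of the coordinate class controls generalisation in every output dimension exactly when the losses are uniform limits of smooth ones. Smoothness alone gives the rate $1/\log n$, and smoothness with convexity gives optimistic rates. We have not optimised the exponents in $m^6$ and $\log^6n$. Properness is needed in Theorem~\ref{thm:main}(i): with a single label, for instance, constant predictions approach the best possible risk whatever the loss. Characterising the losses that are dimension-free for improper algorithms is a different problem, which we leave open.

\appendix

\section{The proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:approx} shows that (ii) implies (iii). Under (iii), Lemma~\ref{lem:stair} and \eqref{eq:smooth} give $s_m(\fam)\le2\epsilon+2\sqrt{2H}/m+CH/\log m$, which yields (ii). Proposition~\ref{prop:contraction} shows that (ii) implies (iv). By symmetrisation, empirical risk minimisation has expected excess risk at most $2\Rad_n(\loss\circ\F)$, up to an arbitrarily small error if the minimum is not attained. So (iv) implies (i).

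It remains to show that (i) implies (ii). As in Feldman's lower bound for empirical risk minimisation \cite{feldman}, we give each hypothesis a direction of its own. Suppose that $\lim_ms_m(\fam)>2\epsilon>0$. We prove that $\MM_n(\fam)\ge\epsilon/2$ for every $n$.

Put $K=\lceil4/\epsilon\rceil$ and $N=Kn$, and take $m\ge2K^N/\epsilon$. There are $\varphi=\loss(\cdot,y)$ with $\loss\in\fam$, and points $u,u^1,\dots,u^m$ as in the definition of $s_m$, such that $|\varphi(u^k)-\varphi(u)|$ has average greater than $2\epsilon$. These numbers are at most $1$, so at least $\epsilon m$ of them are at least $\epsilon$. At least $K^N$ of the corresponding differences have the same sign. Keep $K^N$ such points, and index them as $u^a$ with $a\in[K]^N$.

Let $\X=[N]\times[K]$ and $G_a=\{(i,a_i):i\in[N]\}$. If the common sign is positive, let $f_a$ equal $u$ on $G_a$ and $u^a$ elsewhere. If it is negative, let $f_a$ equal $u^a$ on $G_a$ and $u$ elsewhere. Let $\F=\{f_a:a\in[K]^N\}$. Given points $(x_1,j_1),\dots,(x_k,j_k)$, put $Z_a=\sum_l\sigma_l(f_a(x_l)-u)_{j_l}$. Then
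\[
\E\max_aZ_a\le\Big(\sum_a\E Z_a^2\Big)^{1/2}\le\Big(\sum_{l=1}^k\sum_a|u^a_{j_l}-u_{j_l}|^2\Big)^{1/2}\le2\sqrt k .
\]
Hence $\Rad_k(\Pi\circ\F)\le2/\sqrt k$ for all $k$.

Draw $a$ uniformly. Let $X$ be uniform on $G_a$ and let $Y=y$. Suppose that a proper algorithm outputs $f_{\hat a}$, and let $\alpha$ be the fraction of indices $i$ with $\hat a_i=a_i$. The sample reveals at most $n$ entries of $a$, and the others remain uniform. So $\E\alpha\le n/N+1/K\le\epsilon/2$.

In the positive case, $\risk(f_a)=\varphi(u)$ and $\risk(f_{\hat a})\ge\varphi(u)+\epsilon(1-\alpha)$. In the negative case, $\risk(f_a)\le\varphi(u)-\epsilon$ and $\risk(f_{\hat a})\ge\varphi(u)-\alpha$. In both cases the excess risk is at least $\epsilon-\alpha$. Its expectation is therefore at least $\epsilon/2$ for some $a$. \qed

\section{Sensitivity and smoothness}\label{app:smooth}

The proof of Lemma~\ref{lem:stair} is a quantitative version of symmetry arguments of Wells \cite{wells} and H\'ajek \cite{hajek} for smooth functions on $c_0$. Related bounds for convex smoothings of the maximum appear in \cite{samakhoana}.

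\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Let $L\ge2$ be an integer. Let $\psi$ be an $H'$-smooth function on $\R^{2^L+1}$ that is invariant under permutations of the coordinates, with $\psi(0)=0$ and $\nabla\psi(0)=0$. We first show that
\begin{equation}\label{eq:stair}
|\psi(e_1)|\le3H'/L .
\end{equation}
Start from $(a,0,\dots,0)$ with $a\in\{0,1\}$, and call the last $2^L$ coordinates active. In each of $L$ steps, raise half of the active coordinates by $1/L$, and lower and deactivate the other half, also by $1/L$. Before each step the active coordinates are equal, so by symmetry their partial derivatives are equal. The linear term of the step therefore vanishes, and $\psi$ changes by at most $H'/(2L^2)$.

The process ends at $(a,z)$, where $z\in[-1,1]^{2^L}$ does not depend on $a$ and has each of $0,1/L,\dots,(L-2)/L$ among its entries. Match the entries $0,0,1/L,\dots,(L-2)/L$ of $(0,z)$, in order, with the entries $0,1/L,\dots,(L-2)/L,1$ of $(1,z)$. This shows that $(0,z)$ is within $2/L$ in the supremum norm of a permutation of $(1,z)$. Since $\|\nabla\psi\|_1\le H'$ on the cube, $|\psi(0,z)-\psi(1,z)|\le2H'/L$. Adding the changes along the two paths gives \eqref{eq:stair}.

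Now take $u,u^1,\dots,u^m$ as in the definition of $s_m$. Put $h^k=u^k-u$ and $R_k=R_\varphi(u,h^k)$. Then $\sum_k|\ip{\nabla\varphi(u)}{h^k}|\le2\lambda$ and $|R_k|\le2H$. It remains to bound the average of $|R_k|$, and we may assume $m\ge16$. Let $L=\lfloor\frac12\log_2m\rfloor$.

For a set $I$ of $2^L+1$ indices, let $\psi(t)$ be the average of $R_\varphi(u,\sum_{k\in I}t_{\pi(k)}h^k)$ over permutations $\pi$ of $I$. Since $\|\sum_kt_kh^k\|_\infty\le2\|t\|_\infty$, this function satisfies the assumptions above with $H'=4H$. The value in \eqref{eq:stair} is the mean of $R_k$ over $I$, which is thus at most $12H/L$ in absolute value. As $I$ was arbitrary, at most $2^L$ indices have $R_k>12H/L$, and at most $2^L$ have $R_k<-12H/L$. Hence
\[
\frac1m\sum_k|R_k|\le\frac{12H}L+\frac{2^{L+2}H}m\le\frac{CH}{\log m}.\qedhere
\]
\end{proof}

For the converse we take a semiconcave envelope and then a semiconvex envelope. This is the idea behind Ilmanen's insertion lemma, which holds in all normed spaces \cite{krystof}. Lemma~\ref{lem:control} ensures that the envelopes stay close to $\varphi$.

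\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $H=3m^8$ and $s_m=s_m(\varphi)$. Extend $\varphi$ to $\R^q$ by clipping each coordinate to $[-1,1]$. Consider finite martingales $M=\sum_t\sigma_th^t$, where $h^t\in\R^q$ is a function of $\sigma_1,\dots,\sigma_{t-1}$, and put $Q(M)=\E\sum_t\|h^t\|_\infty^2$. The zero martingale is allowed. For $\psi:\R^q\to[0,1]$ define
\[
T^+\psi(u)=\sup_M\{\E\psi(u+M)-HQ(M)\},\qquad T^-\psi(u)=\inf_M\{\E\psi(u+M)+HQ(M)\}.
\]
Both operators are monotone, and $0\le T^-\psi\le\psi\le T^+\psi\le1$. We take $g=T^-T^+\varphi$, so that $T^-\varphi\le g\le T^+\varphi$.

\emph{Approximation.} A martingale with $Q(M)>1/H$ does no better than the zero martingale. If $Q(M)\le1/H$, then $\E M_j^2\le1/H$, so $|M_j|>2/m$ has probability at most $m^2/(4H)=\eta_m$ for each $j$. Obtain $M'$ from $M$ by setting to zero the coordinates with $|M_j|\le2/m$. Then $|\varphi(u+M)-\varphi(u+M')|\le s_m$ by (S2). Lemma~\ref{lem:control}(a), applied to the clipped points, gives $\E|\varphi(u+M')-\varphi(u)|\le3s_m$. Hence $|T^\pm\varphi-\varphi|\le4s_m$, and so $|g-\varphi|\le4s_m$.

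\emph{Smoothness.} Write $\Delta_h\psi(u)=\psi(u+h)+\psi(u-h)-2\psi(u)$. Considering martingales whose first step is $\pm h$ shows that, for every $\psi$,
\[
\Delta_hT^+\psi\le2H\|h\|_\infty^2\qquad\text{and}\qquad\Delta_hT^-\psi\ge-2H\|h\|_\infty^2 .
\]
The first inequality is preserved by translating, averaging, adding constants and taking infima. It therefore passes from $T^+\varphi$ to $g$, and so $|\Delta_hg|\le2H\|h\|_\infty^2$. In particular $g+H\|\cdot\|_2^2$ is midpoint convex and locally bounded, so $g$ is continuous. Any mollification $\tilde g$ of $g$ has $|\nabla^2\tilde g[h,h]|\le2H\|h\|_\infty^2$. By polarisation, $|\nabla^2\tilde g[h,h']|\le4H\|h\|_\infty\|h'\|_\infty$, so $\tilde g$ is $4H$-smooth. The gradients of the mollifications are uniformly bounded by \eqref{eq:smooth}. The Arzel\`a--Ascoli theorem now shows that $g$ is $4H$-smooth.
\end{proof}

\section{The proof of Theorem~\ref{thm:convex}}\label{app:convex}

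Write $\G=\Pi\circ\F$, $\rad=\Rad_n(\G)$ and $\tau=4\sqrt{2n}\,\rad$. We may assume $0<\rad<\infty$ and $H>0$. Our aim is the following bound on the scalar class $\sqrt\loss\circ\F$, after which standard tools apply.

\begin{prop}\label{prop:fat}
If $\sqrt\loss\circ\F$ $\epsilon$-shatters $d$ points, where $1\le d\le n$, then $d\epsilon^2\le CH\tau^2\log^2(2d)$.
\end{prop}

\subsection{Two preliminary estimates}

For a finitely supported function $p$ on the domain of $\G$, define the seminorm $\|p\|_\G=\sup_{g,g'\in\G}\sum_zp(z)(g(z)-g'(z))$. Let $e_z$ be the indicator of the point $z$.

\begin{lemma}\label{lem:type}
For any points $z_1,\dots,z_k$ and any $a\in\R^k$, we have $\E\|\sum_i\sigma_ia_ie_{z_i}\|_\G\le\tau\sqrt{\lceil k/n\rceil}\,\|a\|_2$. In particular, $\|p\|_\G\le\tau\|p\|_1$.
\end{lemma}

\begin{proof}
By splitting into groups and using Cauchy--Schwarz, we may assume $k\le n$. Normalise so that $\|a\|_2=\sqrt n$. Let $Z_i$ be independent sums of $\lceil a_i^2\rceil$ independent signs. Khintchine's inequality gives $\E|Z_i|\ge|a_i|/\sqrt2$. The left side of the claim is convex and even in each $a_i$, hence non-decreasing in $|a_i|$. By Jensen's inequality it is at most $\sqrt2\,\E\|\sum_iZ_ie_{z_i}\|_\G$. This last sum involves at most $2n$ signs. It splits into two sums of at most $n$ terms, each with expected seminorm at most $2n\rad$. The total is $4\sqrt2\,n\rad=\tau\|a\|_2$. The final statement follows from the case $k=1$.
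\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
Lemma~\ref{lem:type} holds for any real-valued class. If $d\le n$ points are $\gamma$-shattered, it gives $2\gamma d\le\tau\sqrt d$. So $d\le8n\rad^2/\gamma^2<n$. In particular, no set of $n$ or more points is $\gamma$-shattered.
\end{proof}

\begin{lemma}\label{lem:sparse}
There is a numerical constant $C_1$ with the following property. Let $J$ be finite, let $\Phi:\R^J\to\R$ be $H$-smooth, and take $v\in\R^J$, $t>0$ and $L\ge1$. Then there is a probability measure $\mu$ on $J$ such that $|R_\Phi(v,h)|\le C_1Ht^2/L$ whenever $\|h\|_\infty\le t$ and $\mu\{j:h_j\ne0\}\le e^{-L}$.
\end{lemma}

\begin{proof}
If $e^{-L}>\eta_2$, this follows from \eqref{eq:smooth}. Otherwise let $m\ge2$ be maximal with $e^{-L}\le\eta_m$, so that $\log m\ge cL$. The function $\varphi(h)=R_\Phi(v,th)/(Ht^2)$ is $1$-smooth, and its gradient has norm at most $1$ on the cube. By Lemma~\ref{lem:stair}, $s_m(\varphi)\le C/L$. Apply Lemma~\ref{lem:control}(b) at the origin.
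\end{proof}

\subsection{Large subsets on which a convex function is nearly affine}

Fix $x_1,\dots,x_d$ and let $J=[d]\times[q]$. Let $V\subseteq\R^J$ be a finite non-empty set of vectors $(f(x_i))_{i\in[d]}$ with $f\in\F$. Mapping $(i,j)$ to $(x_i,j)$ transfers $\|\cdot\|_\G$ to $\R^J$. For a convex $H$-smooth function $\Phi$ on $\R^J$, put
\[
S_\Phi(u,v):=\ip{\nabla\Phi(u)-\nabla\Phi(v)}{u-v}=R_\Phi(v,u-v)+R_\Phi(u,v-u).
\]
Both remainders are non-negative.

\begin{lemma}\label{lem:dense}
For each $K\in\N$ with $4^K\le n$, there is $V'\subseteq V$ with $|V'|\ge e^{-14K4^K}|V|$ such that $S_\Phi\le CH\tau^2K4^{-K}$ on $V'\times V'$.
\end{lemma}

\begin{proof}
Put $\theta_A=H\tau^2A4^{-A}$. We prove the following claim, with a numerical constant $C_2\ge1$. If $S_\Phi\le r$ on $W\times W$ for some non-empty $W\subseteq V$ and $r>0$, and $A\in[K]$, then
\begin{equation}\label{eq:round}
\text{some }W'\subseteq W\text{ with }|W'|\ge e^{-10A4^A}|W|\text{ has }S_\Phi\le C_2\sqrt{r\theta_A}\text{ on }W'\times W'.
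\end{equation}
This suffices. Indeed, Lemma~\ref{lem:type} shows that $V$ has diameter at most $\tau$ in the supremum norm, so $S_\Phi\le H\tau^2=4\theta_1$ on $V\times V$. Apply \eqref{eq:round} for $A=1,\dots,K$ in turn. Since $\theta_{A-1}\le4\theta_A$, induction gives $S_\Phi\le4C_2^2\theta_A$ after step $A$. Also $\sum_{A\le K}10A4^A\le14K4^K$.

To prove \eqref{eq:round}, fix $v\in W$ and put $p_u=\nabla\Phi(u)-\nabla\Phi(v)$ for $u\in W$. We approximate these vectors by Maurey's sampling method \cite{pisier}. Sampling from the measures of Lemma~\ref{lem:sparse} avoids the usual cost of $\log|J|$ per sampled coordinate.

\emph{Step 1: decomposing the gradients.} Convexity gives $\Phi(v+h)\ge\Phi(u)+\ip{\nabla\Phi(u)}{v+h-u}$ and $\Phi(u)\ge\Phi(v)+\ip{\nabla\Phi(v)}{u-v}$. Adding these,
\begin{equation}\label{eq:three}
\ip{p_u}{h}\le r+R_\Phi(v,h)\qquad\text{for all }h .
\end{equation}
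Let $w=(2+C_1)\sqrt{Hr}$. Taking $h=\sqrt{r/H}\,\sign(p_u)$ gives $\|p_u\|_1\le w$. For $a\in[A]$, let $\mu_a$ be the measure from Lemma~\ref{lem:sparse} with $t=2^a\sqrt{r/H}$ and $L=4^a$. It does not depend on $u$. Define
\[
B_a=\{j:|p_u(j)|>we^{4^a}\mu_a(j)\}.
\]
Then $\mu_a(B_a)\le e^{-4^a}$. Taking $h=t\,\sign(p_u)\one_{B_a}$ in \eqref{eq:three} gives $\|p_u\one_{B_a}\|_1\le w2^{-a}$. Let $p^a$ be the restriction of $p_u$ to $(B_1\cap\dots\cap B_{a-1})\setminus B_a$, read as $J\setminus B_1$ when $a=1$. Then
\[
\|p^a\|_1\le w2^{1-a},\qquad|p^a(j)|\le we^{4^a}\mu_a(j),\qquad\Big\|p_u-\sum_{a=1}^Ap^a\Big\|_1\le w2^{-A}.
\]

\emph{Step 2: sampling.} Put $m_a=4^{A-a}$, $c_a=w2^{1-a}/m_a$ and $N_a=\lceil we^{4^a}/c_a\rceil\le2^am_ae^{4^a}$. Draw independent coordinates $j_{a,k}\sim\mu_a$ for $a\in[A]$ and $k\in[N_a]$. These are shared by all $u\in W$. Given them, draw independent $\xi_{a,k}\in\{-1,0,1\}$ as follows. With $j=j_{a,k}$, let $\xi_{a,k}=\sign(p^a(j))$ with probability $|p^a(j)|/(c_aN_a\mu_a(j))\le1$, and let $\xi_{a,k}=0$ otherwise. Set
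\[
\hat p=\sum_{a,k}c_a\xi_{a,k}e_{j_{a,k}},\qquad Z_a=\sum_k|\xi_{a,k}|,\qquad Z=\sum_aZ_a .
\]
Then $\E\hat p=\sum_ap^a$ and $\E Z_a\le m_a$. In particular $\E Z\le4^A\le n$, so $\E\lceil Z/n\rceil\le2$. Symmetrisation, Lemma~\ref{lem:type} and Cauchy--Schwarz give
\[
\E\|\hat p-p_u\|_\G\le2\tau\sqrt2\Big(\sum_ac_a^2m_a\Big)^{1/2}+\tau w2^{-A}\le7\tau w\sqrt A\,2^{-A}.
\]
Also $\E\sum_a4^aZ_a\le A4^A$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\|\hat p-p_u\|_\G\le28\tau w\sqrt A\,2^{-A}\qquad\text{and}\qquad\sum_a4^aZ_a\le4A4^A .
\end{equation}
Averaging over $u$, we can fix the coordinates $j_{a,k}$ so that at least half of the points $u\in W$ admit an array $\xi$ satisfying \eqref{eq:good}.

\emph{Step 3: counting.} Give each array the weight $\exp(-2\sum_a4^aZ_a)$. Summing the weights shows that the number of arrays satisfying the second part of \eqref{eq:good} is at most
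\[
e^{8A4^A}\prod_a\big(1+2e^{-2\cdot4^a}\big)^{N_a}\le\exp\Big(8A4^A+\sum_a2^{a+1}e^{-4^a}m_a\Big)\le e^{9A4^A}.
\]
So a set $W'$ of at least $e^{-10A4^A}|W|$ points share one array, and hence one $\hat p$. For $u,u'\in W'$,
\[
S_\Phi(u,u')=\ip{p_u-p_{u'}}{u-u'}\le\|p_u-p_{u'}\|_\G\le56(2+C_1)\sqrt{r\theta_A}.
\]
This proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
Let $(x_i,y_i)_{i\in[d]}$ be the shattered points, and put $\varphi_i=\loss(\cdot,y_i)$. Let $V$ consist of $2^d$ vectors $(f(x_i))_i$, one for each sign pattern. By \eqref{eq:smooth}, $\sqrt{\varphi_i}$ is $\sqrt{H/2}$-Lipschitz, so $2\epsilon\le\tau\sqrt{H/2}$. This settles the case $d<336$.

Otherwise let $K\ge1$ be maximal with $84K4^K\le d$. Then $K4^{-K}\le C\log^2(d)/d$. Apply Lemma~\ref{lem:dense} to the convex $H$-smooth function $\Phi(u)=d^{-1}\sum_i\varphi_i(u_i)$ to obtain $V'$, and fix $v\in V'$. Let $\pi_i=\nabla\varphi_i(v_i)/\|\nabla\varphi_i(v_i)\|_1$, with $\pi_i=0$ if the gradient vanishes. Apply the lemma again, to $V'$ and the convex $1$-smooth function $\Psi(u)=(2d)^{-1}\sum_i\ip{\pi_i}{u_i}^2$, to obtain $V''$.

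We have $|V''|\ge2^de^{-d/3}\ge2^{d/2}$. A Hamming ball of radius $d/10$ contains at most $2^{0.47d}$ patterns. So there are $u,u'\in V''$ whose patterns differ in more than $d/10$ places. Put
\[
\Delta_i=\big|\sqrt{\varphi_i(u_i)}-\sqrt{\varphi_i(u_i')}\big|,\qquad\Sigma_i=\sqrt{\varphi_i(u_i)}+\sqrt{\varphi_i(u_i')},
\]
\[
z_i=\sqrt{2H}\,|\ip{\pi_i}{u_i-u_i'}|,\qquad E_i=R_{\varphi_i}(v_i,u_i-v_i)+R_{\varphi_i}(v_i,u_i'-v_i).
\]
Shattering gives $d^{-1}\sum_i\Delta_i^2\ge4\epsilon^2/10$.

Apply \eqref{eq:smooth} at $u_i$ to $\varphi_i$ and to the non-negative $H$-smooth function $R_{\varphi_i}(v_i,\cdot-v_i)$. This gives $\|\nabla\varphi_i(v_i)\|_1\le\sqrt{2H}(\Sigma_i+\sqrt{E_i})$. Expanding $\varphi_i$ around $v_i$,
\[
\Delta_i\Sigma_i=|\varphi_i(u_i)-\varphi_i(u'_i)|\le z_i(\Sigma_i+\sqrt{E_i})+E_i .
\]
If $\Sigma_i>\sqrt{E_i}$, dividing gives $\Delta_i\le2z_i+\sqrt{E_i}$. Otherwise the same bound follows from $\Delta_i\le\Sigma_i$. Therefore
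\[
\frac{4\epsilon^2}{10}\le\frac1d\sum_i(8z_i^2+2E_i)\le16H\,S_\Psi(u,u')+2S_\Phi(u,v)+2S_\Phi(u',v)\le\frac{CH\tau^2\log^2d}d .\qedhere
\]
\end{proof}

\subsection{Completing the proof}

The rest follows the scalar argument of \cite{srebro}. We use two known results.

\begin{theorem}[\cite{alon}]\label{thm:alon}
Let $\mathcal K$ be a class of real functions on $n$ points whose values at each point lie in an interval of length $B$. For $0<\epsilon\le B$, the logarithm of its $\epsilon$-covering number in the supremum norm is at most $C\,\fat_{c\epsilon}(\mathcal K)\log^2(2nB/\epsilon)$.
\end{theorem}

\begin{theorem}[\cite{bousquet}; see Corollaries 1 and 2 of \cite{reeve}]\label{thm:bousquet}
Suppose that a loss class takes values in $[0,b]$, and that $r^*>0$. Suppose that, for every sample $z$ of size $n\ge3$ and every $r>0$, the members with empirical mean at most $r$ have $\hat\Rad_z\le\sqrt{rr^*}$. Then \eqref{eq:opt} and \eqref{eq:erm} each hold with probability at least $1-\delta$, with $\Gamma=r^*+b(\log(2/\delta)+\log\log n)/n$.
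\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a sample $z$, and let $\mathcal K$ be the restriction of $\sqrt\loss\circ\F$ to it. By Proposition~\ref{prop:fat}, $\fat_\epsilon(\mathcal K)\le n\Lambda^2/\epsilon^2$ for all $\epsilon>0$, where $\Lambda=C\sqrt H\,\rad\log n$. In particular, the values at each point lie in an interval of length $B=2\sqrt n\Lambda$. By Theorem~\ref{thm:alon}, the logarithm of the $\epsilon$-covering number is at most $Cn\Lambda^2\log^2(n)/\epsilon^2$ for $\epsilon\in[\Lambda,B]$. It is zero for $\epsilon>B$.

Suppose that $g,g'\in\mathcal K$, and that $\min\{g^2,b\}$ and $\min\{g'^2,b\}$ have empirical mean at most $r$. Factoring the difference of squares shows that their empirical $L_2$ distance is at most $2\sqrt r\,\|g-g'\|_\infty$. By Dudley's inequality, the class of such functions has empirical Rademacher complexity at most
\[
C\sqrt r\Big(\Lambda+\int_\Lambda^B\frac{\Lambda\log n}\epsilon\,d\epsilon\Big)\le C\sqrt r\,\Lambda\log^2n .
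\]
Apply Theorem~\ref{thm:bousquet} with $r^*=CH\rad^2\log^6n$.
\end{proof}

\section{The proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Upper bound.} By Lemma~\ref{lem:stair} and \eqref{eq:smooth}, $s_m(\loss)\le C/\log m$. Apply Proposition~\ref{prop:contraction} with $m=\lceil(2n/\kappa)^{1/24}\rceil\ge2$. The expected excess risk of empirical risk minimisation is at most
\[
2\Rad_n(\loss\circ\F)\le\frac C{\log(2n/\kappa)}+C\Big(\frac\kappa n\Big)^{1/4}\le\frac C{\log(2n/\kappa)}.
\]

\emph{The class for the lower bound.} Let $d=\lfloor\kappa\rfloor$ and $T=\lceil2n/d\rceil$, so that $2\le T\le5n/\kappa$. Index the $q=2^T-1$ coordinates by sign strings $r$ of length less than $T$. For any sign string put $\nu(r)=\sum_ir_i2^{-i}$. For $s\in\{-1,1\}^T$ define $u^s\in\{-\frac12,\frac12\}^q$ by
\[
u^s_r=\tfrac12\,\sign(\nu(s)-\nu(r)).
\]
If $s_{<t}$ denotes the first $t-1$ entries of $s$, then $u^s_{s_{<t}}=s_t/2$. Let $\X=[d]$, and let $\F$ consist of all maps from $\X$ to $\{u^s:s\in\{-1,1\}^T\}$.

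Consider $k$ points of $\X\times[q]$, of which $k_x$ have first component $x$. Sort these $k_x$ points by $\nu$. Each $u^s+\frac12$ is then the indicator of an initial segment. Their contribution to the unnormalised Rademacher average is at most the expected maximum of a simple random walk of length $k_x$, which is at most $\sqrt{k_x}$ by L\'evy's inequality. Hence $\Rad_k(\Pi\circ\F)\le k^{-1}\sum_x\sqrt{k_x}\le\sqrt{\kappa/k}$.

\emph{The loss.} Fix a $C^2$ function $\psi:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. With $\alpha=4\log T$, define
\[
\ell_s(u)=-\frac1\alpha\log\sum_{t=1}^T\exp(-\alpha s_tu_{s_{<t}}),\qquad\chi_s=\psi\circ\ell_s .
\]
Then $\ell_s(u^s)=1/4$, so $\chi_s(u^s)=1$. If $\ell_s(u)>0$, then $s_tu_{s_{<t}}>0$ for all $t$, and these inequalities determine $s$ from $u$. So, at each $u$, all but at most one of the $\chi_s$ vanish together with their first two derivatives. We have $\|\nabla\ell_s\|_1\le1$, and $\ell_s$ is $\alpha$-smooth. It follows that any sum of distinct $\chi_s$ takes values in $[0,1]$ and is $C\log T$-smooth.

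Let $\Y=[T]\times\{-1,1\}$ and
\[
\loss(u,(t,y))=a\Big(1-\sum_{s:\,s_t=y}\chi_s(u)\Big),\qquad a=\frac c{\log T}.
\]
For small enough $c$, this loss is $1$-smooth and takes values in $[0,1]$. Moreover, for all $u\in\R^q$ and $t\in[T]$,
\begin{equation}\label{eq:pair}
\loss(u,(t,1))+\loss(u,(t,-1))\ge a .
\end{equation}

\emph{The distribution.} Draw $s(1),\dots,s(d)\in\{-1,1\}^T$ independently and uniformly. Let $(X,t)$ be uniform on $[d]\times[T]$, and let $Y=(t,s(X)_t)$. The function $x\mapsto u^{s(x)}$ has zero risk. A test pair $(X,t)$ is absent from the sample with probability at least $1-n/(dT)\ge1/2$. In that event $s(X)_t$ is a uniform sign given the sample and $(X,t)$. By \eqref{eq:pair}, every algorithm has expected risk at least $a/4\ge c/\log(2n/\kappa)$, on average over $s$ and hence for some $s$. \qed

\section{Application to gradient boosting}\label{app:trees}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
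Fix points $(x_i,j_i)_{i\in[n]}$. There are at most $4^p$ tree shapes and at most $d(n+1)$ distinct splits at each node. So trees induce at most $(4d(n+1))^p$ partitions of $[n]$. For a partition $I_1,\dots,I_p$, the supremum of $\sum_i\sigma_ih(x_i)_{j_i}$ over the leaf vectors is
\[
Z=\sum_{l=1}^p\Big\|\sum_{i\in I_l}\sigma_ie_{j_i}\Big\|_2,\qquad\text{and}\qquad\E Z\le\sum_l\sqrt{|I_l|}\le\sqrt{pn}.
\]
Changing one sign changes $Z$ by at most $2$, so $\E e^{t(Z-\E Z)}\le e^{nt^2/2}$ for all $t$. The sub-Gaussian maximal inequality gives
\[
n\Rad_n(\Pi\circ\mathcal H_p)\le\sqrt{pn}+\sqrt{2np\log(4d(n+1))}.
\]
The class $\mathcal H_p$ is symmetric, and Rademacher complexity is unchanged by convex hulls and translations. So the class $\F$ of ensembles has $\Rad_n(\Pi\circ\F)\le C\zeta\sqrt{p\log(2nd)/n}$. Apply Theorem~\ref{thm:convex}.
\end{proof}

\end{document}
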